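\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{On the least degree of a spherically convex even form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic form that is spherically convex on the positive orthant of $\R^n$, $n\ge3$, is constant on the sphere. We ask which even degree is the first to admit a nonconstant spherically convex form, and prove that it lies between $c\,n^{1/5}$ and $C\,n^{1/5}(\log n)^{4/5}$. We also compute this degree exactly for circular cones, and show that for symmetric cones it depends only on the rank.
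\end{abstract}

\section{Introduction}

This paper is about the existence of spherically convex forms on the intersection of the unit sphere with a cone. Its starting point is a contrast found by Ferreira and N\'emeth \cite[Theorems 1 and 2]{FN}. The Lorentz cone carries spherically convex quadratic forms that are not constant on the sphere, while the orthant $\R^n_+$, $n\ge3$, carries none. It is natural to ask whether this rigidity of the orthant is special to degree two, and if not, in which degree it ends.

In odd degrees there is nothing to ask, since $-\lng a,x\rng\|x\|^{2d}$ is spherically convex whenever $a$ belongs to the dual cone. The proper analogues of quadratic forms are the forms of even degree, which define functions on projective space. For a proper cone $\K$ we therefore put
\[
\delta(\K):=\min\{2d:\text{some form of degree $2d$, nonconstant on the sphere, is spherically convex on $\K$}\}.
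\]
In this notation, \cite{FN} gives $\delta=2$ for the Lorentz cone and $\delta(\R^n_+)\ge4$ for $n\ge3$. Later work has dealt with quasi-convex quadratic forms \cite{FNX}, non-homogeneous quadratic functions \cite{BN}, hyperbolic space \cite{FNZ}, and the Rayleigh quotient near its minimizer \cite{AV}. All of it concerns degree two, and we know of no earlier lower bound for $\delta(\R^n_+)$ beyond $4$.

Our main result is that there are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
c\,n^{1/5}\le\delta(\R^n_+)\le C\,n^{1/5}(\log n)^{4/5},\qquad n\ge2.
\end{equation}
Thus the theorem of Ferreira and N\'emeth holds in every even degree below $c\,n^{1/5}$, and the exponent $1/5$ is optimal. This exponent is not explained by the circumradius of the orthant. Indeed, we compute $\delta$ for all circular cones, and the one circumscribed about $\R^n_+$ requires degree about $\pi\sqrt n$. We also prove that $\delta(\K)=\delta(\R^r_+)$ for every symmetric cone $\K$ of rank $r$, endowed with the trace inner product. So the two cones of \cite{FN} behave differently because their ranks are $2$ and $n$.

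The closest precedent for the exponent comes from quantum query complexity. Aaronson, Kothari, Kretschmer and Thaler \cite{AKKT} showed that distinguishing subsets of $\{1,\dots,n\}$ of sizes $k$ and $2k$, by quantum samples and reflections, has cost of order $\min\{k^{1/3},\sqrt{n/k}\}$. This equals $n^{1/5}$ for $k=n^{3/5}$. Our upper bound borrows their idea, which goes back to \cite{BHT}, of sampling some coordinates and then amplifying their contribution. Our lower bound starts, like theirs, with symmetrization in the manner of Minsky and Papert \cite{MP}. However, convexity prescribes no jump in the values of a function, so we work with the gradient instead. Convexity prevents its norm from decaying along a certain family of points, whereas evenness and low degree force it to decay.

Section~\ref{sec:basic} fixes the notation and collects the polynomial inequalities that we need. Section~\ref{sec:general} contains properties valid for all proper cones. The two bounds in \eqref{eq:main} are proved in Section~\ref{sec:orthant}, and circular and symmetric cones are treated in Section~\ref{sec:sym}. Section~\ref{sec:final} states what remains open.

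\section{Notations and basic results}\label{sec:basic}

Let $n\ge2$ and let $\SP$ be the unit sphere of $\R^n$, with the distance $\dist(x,y):=\arccos\lng x,y\rng$. The canonical unit vectors are $e^1,\dots,e^n$, and
\[
e:=n^{-1/2}(1,\dots,1).
\]
A {\it proper cone} is a closed, convex, pointed cone with nonempty interior. Geodesics are parametrized by arc length. A polynomial $f$ is {\it spherically convex on} a proper cone $\K$ if it is convex along every minimal geodesic segment in $\K\cap\SP$. By continuity, it is equivalent to require this on $\inte(\K)\cap\SP$, as in \cite{FN}.

A {\it form} is a homogeneous polynomial. A polynomial is {\it even} if $f(-x)=f(x)$ and {\it odd} if $f(-x)=-f(x)$. An even polynomial of degree at most $2d$ agrees on $\SP$ with a form of degree $2d$, so even polynomials may be used in the definition of $\delta(\K)$. When applied to forms, the words {\it constant} and {\it nonconstant} refer to the restriction to $\SP$. By analyticity, a form that is constant on a nonempty open subset of $\SP$ is constant.

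Write $\grad f(x):=Df(x)-\lng Df(x),x\rng x$. The next proposition expresses the usual second and first order conditions along a geodesic; see \cite{FIN} and \cite[Proposition 2]{FN}.

\begin{proposition}\label{pr:convex}
Let $\K$ be a proper cone and $f$ a polynomial.
\begin{itemize}
\item[(i)] $f$ is spherically convex on $\K$ if and only if $\lng D^2f(x)h,h\rng-\lng Df(x),x\rng\|h\|^2\ge0$ for all $x\in\inte(\K)\cap\SP$ and $h\perp x$.
\item[(ii)] In that case, for distinct $x,z\in\K\cap\SP$ and $\theta=\dist(x,z)$,
\[
f(z)\ge f(x)+\frac{\theta}{\sin\theta}\lng\grad f(x),z\rng.
\]
\end{itemize}
\end{proposition}

We will use the following inequalities of A.~Markov, V.~Markov and Bernstein; see \cite{BE,Riv}.

\begin{proposition}\label{pr:markov}
Let $Q$ be a real polynomial of degree at most $N$ with $|Q|\le1$ on $[-1,1]$, and let $g$ be a trigonometric polynomial of degree at most $N$. Then:
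\begin{itemize}
\item[(i)] $|Q'(u)|\le\min\{N^2,N/\sqrt{1-u^2}\}$ for $|u|<1$;
\item[(ii)] $|Q^{(j)}(0)|\le N^j$ for $j\ge1$;
\item[(iii)] $\max|g'|\le N\max|g|$.
\end{itemize}
\end{proposition}

We also need the standard approximation of the sign function; see \cite{EY} and \cite[Lemma 25]{GSLW}.

\begin{proposition}\label{pr:sign}
For $\kappa\in(0,1)$ and $\varepsilon\in(0,1/2)$ there is an odd polynomial $p$ such that $|p|\le1$ on $[-1,1]$ and $p\ge1-\varepsilon$ on $[\kappa,1]$, whose degree is at most an absolute constant times $\kappa^{-1}\log(1/\varepsilon)$.
\end{proposition}

A set $U\subset[-1,1]$ is called {\it $\tau$-dense} if every point of $[-1,1]$ is within distance $\tau$ of a point of $U$. The next lemma is of a known type; see \cite{Rak} for sharp results on equally spaced points. Our points are not equally spaced, so we include a proof.

\begin{lemma}\label{le:net}
There is an absolute constant $\nu\in\mathbb N$ with the following property. If $N\ge1$, the set $U$ is $1/(\nu N)$-dense, and $Q$ is a real polynomial of degree at most $N$ with $|Q|\le B$ on $U$, then $|Q|\le4B$ on $[-1/2,1/2]$.
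\end{lemma}

\begin{proof}
We may take $B=1$. Let $\nu\ge20$. For $i=0,\dots,N$, choose $t_i\in U$ within $1/(2N)$ of $-1+2i/N$. Then $|t_i-t_j|\ge|i-j|/N$, and Lagrange interpolation gives
\[
|Q(u)|\le\sum_{i=0}^N\frac{(2N)^N}{i!\,(N-i)!}=\frac{(4N)^N}{N!}\le11^N,\qquad |u|\le1.
\]
Take $p$ from Proposition~\ref{pr:sign} with $\kappa=5/32$ and $\varepsilon=11^{-N}$, and put $\omega(u):=\frac12\big(1+p(\frac{13}{32}-u^2)\big)$. Then $0\le\omega\le1$ on $[-1,1]$, $\omega\ge1/2$ for $|u|\le1/2$, and $\omega\le11^{-N}$ for $3/4\le|u|\le1$. The degree of $\omega Q$ is at most $C_1N$, with $C_1$ absolute.

Let $Z$ be the maximum of $|\omega Q|$ on $[-1,1]$. If $Z>1$, it is attained in $[-3/4,3/4]$, hence within $1/(\nu N)$ of a point of $U\cap[-4/5,4/5]$. By Proposition~\ref{pr:markov}(i), $|(\omega Q)'|\le2C_1NZ$ on $[-4/5,4/5]$. Therefore $Z\le1+2C_1Z/\nu$. For $\nu\ge4C_1$ we obtain $Z\le2$, which proves the lemma.
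\end{proof}

Markov's inequality bounds a derivative with the factor $N^2$. The next lemma improves this factor for polynomials in two variables whose terms of low degree in $u$ also have low degree in $\beta$.

\begin{lemma}\label{le:pencil}
Let $N\ge1$, let $U$ be $1/(\nu N)$-dense, and let $V(\beta,u)=\sum_{j=0}^NV_j(\beta)u^j$, where $V_j$ is a real polynomial of degree at most $j+1$. If $|V|\le B$ on $[0,1]\times U$, then
\[
|\partial_\beta V(\beta,u)|\le C_0B(1+N|u|)^2,\qquad(\beta,u)\in[0,1]\times U,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:net}, $|V|\le4B$ on $[0,1]\times[-1/2,1/2]$. Hence Proposition~\ref{pr:markov}(ii) gives
\[
|V_j(\beta)|\le4B(2N)^j/j!\le4B(6N/j)^j,\qquad\beta\in[0,1],\quad j\ge1.
\]
Fix $u\in U$ and let $J:=\lceil12N|u|\rceil$. For $j>J$ we have $|V_j(\beta)u^j|\le4B\,2^{-j}$. Consequently $\sum_{j\le J}V_j(\beta)u^j$, which has degree at most $J+1$ in $\beta$, is bounded by $5B$ on $[0,1]$. Apply Proposition~\ref{pr:markov}(i), rescaled to $[0,1]$, to this sum and to each remaining term. We get
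\[
|\partial_\beta V(\beta,u)|\le10B(J+1)^2+8B\sum_{j\ge1}(j+1)^22^{-j},
\]
and the result follows.
\end{proof}

\section{Even forms on spherically convex sets}\label{sec:general}

This section contains an averaging principle and two bounds for $\delta(\K)$ that hold for every proper cone.

\begin{proposition}\label{pr:average}
Let $G$ be a finite group of orthogonal matrices preserving the proper cone $\K$. If a form $f$ is nonconstant and spherically convex on $\K$, then so is $\sum_{Q\in G}f\circ Q$.
\end{proposition}

\begin{proof}
Each summand is spherically convex on $\K$. If the sum is constant, then each summand is affine along every minimal geodesic segment in $\K\cap\SP$. A trigonometric polynomial that is affine on an interval is constant. So $f$ is constant on $\K\cap\SP$, a contradiction.
\end{proof}

The two bounds rest on the identity
\begin{equation}\label{eq:quad}
\sum_{m=0}^dg\Big(\theta+\frac{m\pi}{d+1}\Big)=(d+1)a_0
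\qquad\text{for}\qquad g(\theta)=a_0+\sum_{j=1}^d(a_j\cos2j\theta+b_j\sin2j\theta).
\end{equation}
Their one-variable content is contained in Babenko's theorem \cite{Bab} on the set where a trigonometric polynomial of mean zero is nonnegative.

\begin{proposition}\label{pr:diam}
If $\K$ is a proper cone and $\delta(\K)\le2d$, then $\K\cap\SP$ has diameter at most $\pi d/(d+1)$.
\end{proposition}

\begin{proof}
Let $f$ be a nonconstant form of degree $2d$, spherically convex on $\K$. Suppose that $x,y\in\K\cap\SP$ and $\dist(x,y)>\pi d/(d+1)$. Let $\zeta$ be the geodesic that runs from $\zeta(0)=x$ along the minimal segment to $y$. Then $g:=(f\circ\zeta)''$ is as in \eqref{eq:quad}, with $a_0=0$. For small $\theta\ge0$, all terms of the sum in \eqref{eq:quad} are nonnegative, so $g(\theta)=0$. Hence $g\equiv0$, the periodic function $f\circ\zeta$ is constant, and $f(y)=f(x)$. The same applies to all points of $\K\cap\SP$ near $y$. Thus $f$ is constant, a contradiction.
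\end{proof}

For $a\in\SP$ and $0<\rho<\pi/2$, the {\it circular cone} with axis $a$ and radius $\rho$ is
\[
\LL_\rho:=\{x\in\R^n:\lng a,x\rng\ge\|x\|\cos\rho\}.
\]

\begin{proposition}\label{pr:cap}
Let $d\ge1$ and $\rho=\pi d/(2d+2)$. If a proper cone $\K$ is contained in $\LL_\rho$, then $\delta(\K)\le2d$. In particular, $\delta(\K)$ is finite for every proper cone.
\end{proposition}

\begin{proof}
The zeros of the Chebyshev polynomial $T_{d+1}$ are $\sin\theta_m$, where $\theta_m:=-\rho+m\pi/(d+1)$ and $m=0,\dots,d$. Hence
\[
g(\theta):=\frac{T_{d+1}(\sin\theta)^2}{\sin^2\rho-\sin^2\theta}
\]
is a polynomial of degree $d$ in $\sin^2\theta$ that vanishes at every $\theta_m$ and is nonnegative on $[-\rho,\rho]$. By \eqref{eq:quad}, $g(\theta)=\sum_{j=1}^da_j\cos2j\theta$. Put $G(\theta):=-\sum_{j=1}^da_j(2j)^{-2}\cos2j\theta$. Then $G''=g$ and $G'(0)=0$, so $G$ is convex and nondecreasing on $[0,\rho]$.

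Since $G$ is a polynomial of degree $d$ in $\cos^2\theta$, the function $G(\dist(a,x))$ is the restriction to $\SP$ of an even polynomial of degree $2d$, and it is nonconstant. It is spherically convex on $\LL_\rho$, because $\dist(a,\cdot)$ is convex on the open hemisphere centered at $a$. For the last assertion, take $a$ in the interior of the dual cone of $\K$ and let $d$ be large.
\end{proof}

\section{Even forms on the spherical positive orthant}\label{sec:orthant}

We now prove \eqref{eq:main}, beginning with the lower bound. It uses only vectors whose coordinates take at most two values. For $1\le k<n$ define
\[
\alpha_k:=\arcsin\sqrt{k/n},\qquad\sigma_k:=\tan\alpha_k=\sqrt{\frac{k}{n-k}},\qquad\gamma_k:=\frac1{\sigma_k}-\sigma_k=\frac{n-2k}{\sqrt{k(n-k)}}.
\]
Let $v^k$ be the vector whose first $k$ coordinates equal $n^{-1/2}/\sigma_k$ and whose other coordinates equal $-n^{-1/2}\sigma_k$. It is a unit vector orthogonal to $e$. The geodesic
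\[
x^k(\alpha):=(\sin\alpha)e+(\cos\alpha)v^k
\]
lies in $\R^n_+$ for $\alpha\in[\alpha_k,\pi/2]$, and runs from $k^{-1/2}(e^1+\dots+e^k)$ to $e$. A form is {\it symmetric} if it is invariant under permutations of the coordinates. For such a form $f$ we write
\[
H_k(\alpha):=-\frac{d}{d\alpha}f(x^k(\alpha)),\qquad h_k:=H_k(\alpha_k),\qquad F_k:=f(x^k(\alpha_k)).
\]
The next lemma contains the consequences of convexity that we need.

\begin{lemma}\label{le:slopes}
Let $n\ge4$ and let $f$ be a nonconstant symmetric form, spherically convex on $\R^n_+$. For $1\le k\le l\le n/4$ the following statements hold:
\begin{itemize}
\item[(i)] $H_k$ is nonnegative and nonincreasing on $[\alpha_k,\pi/2]$;
\item[(ii)] $f(z)\ge F_k-2h_k\lng e,z\rng$ for all $z\in\R^n_+\cap\SP$;
\item[(iii)] $h_1>0$;
\item[(iv)] if $8\alpha_l\le\pi/2$ and $H_k(8\alpha_l)\ge h_k/2$, then $h_l\ge3h_k/32$.
\end{itemize}
\end{lemma}

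\begin{proof}
By symmetry $\grad f(e)=0$, so $H_k(\pi/2)=0$. Item (i) now follows from convexity.

Let $x=x^k(\alpha_k)$. The vector $\grad f(x)$ is fixed by the permutations preserving $\{1,\dots,k\}$, so it lies in the plane spanned by $e$ and $v^k$. Being orthogonal to $x$, it is tangent to the geodesic $x^k$, and therefore
\[
\grad f(x)=-h_k\,\frac{e-(\sin\alpha_k)x}{\cos\alpha_k}.
\]
For $z\in\R^n_+\cap\SP$ we have $\lng x,z\rng\ge0$. Thus $\lng\grad f(x),z\rng\ge-h_k\lng e,z\rng/\cos\alpha_k$, and $\theta/\sin\theta\le\pi/2$ in Proposition~\ref{pr:convex}(ii). Since $\cos\alpha_k\ge\sqrt3/2$ and $\pi/\sqrt3<2$, item (ii) follows.

The set $\{z\in\R^n_+\cap\SP:f(z)\le F_1\}$ is spherically convex and contains $e^1,\dots,e^n$, so it equals $\R^n_+\cap\SP$. If $h_1=0$, then (ii) would make $f$ constant. This proves (iii).

For (iv), let $z=x^k(8\alpha_l)$. By (i) and the hypothesis,
\[
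f(z)\le F_k-\tfrac12h_k(8\alpha_l-\alpha_k)\le F_k-\tfrac72h_k\alpha_l.
\]
On the other hand, using (ii) first with the index $l$ and then with the index $k$, we get
\[
f(z)\ge F_l-16h_l\alpha_l\ge F_k-2h_k\alpha_l-16h_l\alpha_l.
\]
Hence $16h_l\ge3h_k/2$.
\end{proof}

Evenness enters through the following lemma, which encodes all the functions $H_k$ in one odd polynomial.

\begin{lemma}\label{le:odd}
Let $f$ be a symmetric form of degree $2d$. There is a polynomial $W$ of total degree at most $4d+1$ such that $W(-\sigma,-\gamma)=-W(\sigma,\gamma)$ and
\[
W(\tan\alpha,\gamma_k)=(1-\tan^4\alpha)^dH_k(\alpha),\qquad1\le k<n,\quad0\le\alpha<\pi/2.
\]
\end{lemma}

\begin{proof}
Each coordinate $\xi_i$ of $\sqrt n\,v^k$ satisfies $\xi_i^2=\gamma_k\xi_i+1$. Hence $n^{-1}\sum_i\xi_i^j=m_j(\gamma_k)$, where the polynomials $m_j$ are defined by
\[
m_0=1,\qquad m_1=0,\qquad m_{j+2}(\gamma)=\gamma\,m_{j+1}(\gamma)+m_j(\gamma).
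\]
By induction, $\deg m_j\le j$ and $m_j(-\gamma)=(-1)^jm_j(\gamma)$. The sum of the $j$-th powers of the coordinates of $\sigma e+v^k$ is
\[
n^{1-j/2}\sum_{i=0}^j\binom ji\sigma^{j-i}m_i(\gamma_k).
\]
This is a polynomial in $(\sigma,\gamma_k)$ of degree at most $j$ and of the same parity as $j$, with coefficients independent of $k$. Now $f$ is a linear combination of products of power sums whose degrees add up to $2d$. Thus $f(\sigma e+v^k)=R(\sigma,\gamma_k)$ for a single even polynomial $R$ of degree at most $2d$. With $\sigma=\tan\alpha$, we have $f(x^k(\alpha))=(1+\sigma^2)^{-d}R(\sigma,\gamma_k)$. Differentiating with respect to $\alpha$, we see that
\[
W:=(1-\sigma^2)^d\big[2d\sigma R-(1+\sigma^2)\partial_\sigma R\big]
\]
has the required properties.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that every form of even degree less than $c\,n^{1/5}$ that is spherically convex on $\R^n_+$ is constant.
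\end{theorem}

\begin{proof}
Let $f$ be a nonconstant form of degree $2d$, spherically convex on $\R^n_+$. By Proposition~\ref{pr:average} we may assume that it is symmetric. Put
\[
N:=4d,\qquad q:=\nu N,\qquad\eta:=q^{5/2}/\sqrt n.
\]
It suffices to bound $\eta$ from below by a positive absolute constant. We suppose that $\eta$ is small and derive a contradiction. Each smallness requirement below is independent of $n$, $d$ and $f$.

For $1\le j\le10^6q^3$ we have $j/n\le10^6\eta^2/q^2$. So we may assume that, for all these $j$,
\begin{equation}\label{eq:small}
j\le n/4,\qquad8\alpha_j\le\pi/4,\qquad\tan(8\alpha_j)\le10\sqrt{j/n},\qquad(1-\sigma_j^4)^d\ge3/4.
\end{equation}

\medskip\noindent{\it Step 1: a dense set of nodes.}
Let $u_j:=\gamma_j/\gamma_q$ for $q\le j\le10^6q^3$. We have $\gamma_j=\sqrt{n/j}\,\psi(j/n)$, where $\psi(t):=(1-2t)/\sqrt{1-t}$ is decreasing on $[0,1/4]$ with values in $[1/2,1]$. Therefore
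\begin{equation}\label{eq:u}
\tfrac12\sqrt{q/j}\le u_j\le\sqrt{q/j}.
\end{equation}
Regarding $j$ as a real variable, we find
\[
0<-\frac{d\gamma_j}{dj}=\tfrac12\sqrt n\,j^{-3/2}(1-j/n)^{-3/2}\le\sqrt n\,q^{-3/2}.
\]
Since $\gamma_q\ge\frac12\sqrt{n/q}$, it follows that $0<u_j-u_{j+1}\le2/q$. Also $u_q=1$ and $u_{q^3}\le1/q$. Hence $U:=\{\pm u_k:q\le k\le q^3\}$ is $1/(\nu N)$-dense.

\medskip\noindent{\it Step 2: a bounded polynomial.}
With $W$ from Lemma~\ref{le:odd}, define
\[
V(\beta,u):=\frac{W(\beta u,\gamma_qu)}{u}.
\]
Because $W$ is odd, $V$ is a polynomial of the type considered in Lemma~\ref{le:pencil}, and it is even in $u$. Moreover,
\begin{equation}\label{eq:VH}
u_jV(\beta,u_j)=(1-\tan^4\alpha)^dH_j(\alpha)\qquad\text{if }\ \beta u_j=\tan\alpha,\quad0\le\alpha<\pi/2.
\end{equation}
Let
\[
M:=\max_{q\le k\le q^3}\frac{h_k}{u_k},\qquad B:=\max_{[0,1]\times U}|V|.
\]
We claim that $B\le2M$. For $q\le j\le10^6q^3$ and $q\le k\le q^3$ put
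\[
\beta_j:=\frac{\sigma_j}{u_j},\qquad b_k:=\frac{\tan(8\alpha_{10^6k})}{u_k}.
\]
Clearly $\beta_k\le b_k$. By \eqref{eq:small} and \eqref{eq:u},
\[
\beta_j\le\frac{20j}{\sqrt{nq}}\le2\cdot10^7\eta,\qquad b_k\le\frac{2\cdot10^4k}{\sqrt{nq}}\le2\cdot10^4\eta,\qquad(1+Nu_k)^2\le\frac{4q^3}{k}.
\]
So we may assume that $\beta_j\le1$ and $b_k\le1$. The product $b_k(1+Nu_k)^2$ is at most $8\cdot10^4\eta$, whatever the value of $k$. For small $\eta$, Lemma~\ref{le:pencil} therefore gives
\begin{equation}\label{eq:osc}
|V(\beta,u_k)-V(\beta_k,u_k)|\le B/8,\qquad0\le\beta\le b_k,\quad q\le k\le q^3.
\end{equation}
If $\beta_k\le\beta\le1$, then $\beta u_k=\tan\alpha$ with $\alpha\in[\alpha_k,\pi/4]$, and \eqref{eq:VH} and Lemma~\ref{le:slopes}(i) give $0\le V(\beta,u_k)\le M$. Together with \eqref{eq:osc}, this yields $B\le M+B/8$, and the claim follows. By Lemma~\ref{le:net},
\begin{equation}\label{eq:8M}
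|V|\le8M\qquad\text{on }[0,1]\times[-1/2,1/2].
\end{equation}
In particular $M>0$. Otherwise $W$ would vanish identically, contrary to Lemma~\ref{le:slopes}(iii).

\medskip\noindent{\it Step 3: comparison of two slopes.}
Choose $k\in[q,q^3]$ with $h_k=Mu_k>0$, and let $l:=10^6k$. By \eqref{eq:small} and \eqref{eq:VH}, $V(\beta_k,u_k)\ge3M/4$. Hence \eqref{eq:osc} gives $V(b_k,u_k)\ge M/2$, and then \eqref{eq:VH} gives $H_k(8\alpha_l)\ge h_k/2$. From Lemma~\ref{le:slopes}(iv) we conclude that
\[
h_l\ge\frac3{32}\,h_k.
\]
On the other hand, $u_l\le u_k/500\le1/2$ by \eqref{eq:u}, and $\beta_l\le1$. Thus \eqref{eq:small}, \eqref{eq:VH} and \eqref{eq:8M} imply
\[
\frac34\,h_l\le u_lV(\beta_l,u_l)\le8Mu_l\le\frac{8}{500}\,h_k.
\]
So $h_l<h_k/40$, which is a contradiction.
\end{proof}

We turn to the upper bound. The function $-\lng e,x\rng$ is spherically convex on $\R^n_+$, but it is odd. We will multiply it by an odd polynomial that is very close to $1$ on $\R^n_+\cap\SP$. Fix a positive integer $r$. For $I\subset\{1,\dots,n\}$ with $|I|\le r$, define the linear form
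\[
\ell_I(x):=\frac12\Big(\lng e,x\rng+\frac1{\sqrt r}\sum_{i\in I}x_i\Big).
\]
Note that $|\ell_I(x)|\le\|x\|$. The next lemma shows that, for a suitable random set $I$, one of the two terms is large with high probability.

\begin{lemma}\label{le:sample}
Let $\kappa:=\frac18(r/n)^{1/4}$, and assume that $4\kappa\sqrt r\le1$. Let $x\in\SP$ be within Euclidean distance $\kappa/4$ of $\R^n_+$. Draw $i_1,\dots,i_r$ independently, the index $i$ having probability $x_i^2$, and let $I$ be the set $\{i_1,\dots,i_r\}$. Then $\ell_I(x)\ge\kappa/2$ with probability at least $1-\exp(-r/32)$.
\end{lemma}

\begin{proof}
Replacing each $x_i$ by $|x_i|$ preserves the distribution of $I$ and changes $\ell_I(x)$ by at most $\kappa/2$. So it suffices to show, for $x\in\R^n_+\cap\SP$, that $\ell_I(x)\ge\kappa$ with the stated probability. This is clear if $\lng e,x\rng\ge2\kappa$.

Assume that $\lng e,x\rng<2\kappa$. Put $a:=1/(4\kappa\sqrt n)$ and $J:=\{i:x_i\ge a\}$. Then $\sum_{i\notin J}x_i^2\le a\sum_ix_i\le1/2$. Call the $t$-th draw successful if
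\[
\sum_{i\in\{i_1,\dots,i_{t-1}\}}x_i^2\ge\frac14\qquad\text{or}\qquad i_t\in J\setminus\{i_1,\dots,i_{t-1}\}.
\]
Conditionally on the earlier draws, each draw is successful with probability at least $1/4$. By comparison with a binomial variable and Hoeffding's inequality, there are at least $r/8$ successes with probability at least $1-\exp(-r/32)$.

In this event there are two cases. If $\sum_{i\in I}x_i^2\ge1/4$, then $\sum_{i\in I}x_i\ge1/2\ge2\kappa\sqrt r$. Otherwise $|I\cap J|\ge r/8$, and $\sum_{i\in I}x_i\ge ra/8=2\kappa\sqrt r$. In both cases $\ell_I(x)\ge\kappa$.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that, for every $n\ge2$, some nonconstant form of even degree at most $C\,n^{1/5}(\log n)^{4/5}$ is spherically convex on $\R^n_+$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:cap}, it is enough to consider large $n$. Let $r:=\lceil n^{1/5}(\log n)^{4/5}\rceil$ and let $\kappa$ be as in Lemma~\ref{le:sample}. For large $n$,
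\[
4\kappa\sqrt r\le1,\qquad\exp(-r/32)\le n^{-10},\qquad n^{-4}\le\kappa/4.
\]
Take $p$ from Proposition~\ref{pr:sign} with the parameters $\kappa/2$ and $n^{-10}$, and define
\[
P(x):=\sum_{i_1,\dots,i_r=1}^nx_{i_1}^2\cdots x_{i_r}^2\;p\big(\ell_{\{i_1,\dots,i_r\}}(x)\big),\qquad f(x):=-\lng e,x\rng P(x).
\]
The polynomial $P$ is odd, so $f$ is even. Its degree is
\[
O\big(r+(n/r)^{1/4}\log n\big)=O\big(n^{1/5}(\log n)^{4/5}\big),
\]
and in particular it is at most $n$. For $x\in\SP$, the number $P(x)$ is the expectation of $p(\ell_I(x))$. Hence $|P|\le1$ on $\SP$. By Lemma~\ref{le:sample}, $0\le1-P\le3n^{-10}$ at all points of $\SP$ within distance $\kappa/4$ of $\R^n_+$.

Let $\zeta$ be a geodesic with $\zeta(0)=x\in\R^n_+\cap\SP$, and put
\[
E(\theta):=\lng e,\zeta(\theta)\rng\big(1-P(\zeta(\theta))\big).
\]
This is a trigonometric polynomial of degree at most $n$, bounded by $2$. By Proposition~\ref{pr:markov}(iii), $|E'''|\le2n^3$. With $t:=n^{-4}$, we have $|E|\le3n^{-10}$ on $[-t,t]$. Taylor's formula gives
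\[
|E''(0)|\le\frac{|E(t)-2E(0)+E(-t)|}{t^2}+\frac t3\max|E'''|\le\frac{12}{n^2}+\frac2{3n}<\frac1{\sqrt n}.
\]
Since $\zeta''=-\zeta$ and $\lng e,x\rng\ge n^{-1/2}$, we obtain $(f\circ\zeta)''(0)=\lng e,x\rng+E''(0)>0$. Thus $f$ is spherically convex on $\R^n_+$ and nonconstant on $\SP$.
\end{proof}

\begin{remark}
The orthant $\R^n_+$ lies in the circular cone with axis $e$ and radius $\arccos(n^{-1/2})$. Hence Proposition~\ref{pr:cap} gives $\delta(\R^2_+)=2$. Combined with \cite[Theorem 1]{FN}, whose proof applies for $n\ge3$, it also gives $\delta(\R^3_+)=\delta(\R^4_+)=4$. In these two cases $(\|x\|^2-\lng e,x\rng^2)^2$ is an example, because $\sin^4\theta$ is convex and increasing on $[0,\pi/3]$.
\end{remark}

\section{Even forms on circular and symmetric cones}\label{sec:sym}

The Lorentz cone is both a circular cone, of radius $\pi/4$, and a symmetric cone, of rank $2$. We consider these two families in turn.

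\begin{theorem}\label{th:circular}
For $n\ge2$ and $0<\rho<\pi/2$,
\[
\delta(\LL_\rho)=2\Big\lceil\frac{2\rho}{\pi-2\rho}\Big\rceil.
\]
\end{theorem}

\begin{proof}
The diameter of $\LL_\rho\cap\SP$ is $2\rho$. By Propositions~\ref{pr:diam} and~\ref{pr:cap}, $\delta(\LL_\rho)\le2d$ if and only if $2\rho\le\pi d/(d+1)$, that is, $d\ge2\rho/(\pi-2\rho)$.
\end{proof}

\begin{remark}
For the circular cone circumscribed about $\R^n_+$ we have $\pi-2\rho=2\arcsin(n^{-1/2})$, so $\delta(\LL_\rho)\sim\pi\sqrt n$. Hence, for large $n$, the forms of Theorem~\ref{th:upper} are not spherically convex on any circular cone containing the orthant.
\end{remark}

We recall some facts from \cite{FK}. Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, with the inner product $\lng x,y\rng=\tr(x\circ y)$. Every $x\in\mathcal V$ can be written as $x=\sum_{i=1}^r\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. Such a frame is orthonormal, and its sum is the unit $\mathbf 1$ of $\mathcal V$. The {\it symmetric cone} of $\mathcal V$ consists of those $x$ whose eigenvalues $\lambda_i$ are nonnegative. Relative to the frame, each $h\in\mathcal V$ has an orthogonal Peirce decomposition $h=\sum_iw_ic_i+\sum_{i<j}h_{ij}$.

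A symmetric form $f$ on $\R^r$ is a polynomial in the power sums, and $\sum_i\lambda_i^j=\tr(x^j)$. So $\hat f(x):=f(\lambda)$ is a form on $\mathcal V$ of the same degree. If the eigenvalues of $x$ are distinct, then by \cite{Baes,SS}
\begin{equation}\label{eq:hess}
\lng D^2\hat f(x)h,h\rng=\lng D^2f(\lambda)w,w\rng+\sum_{i<j}\frac{\partial_if(\lambda)-\partial_jf(\lambda)}{\lambda_i-\lambda_j}\,\|h_{ij}\|^2.
\end{equation}
The transfer of Euclidean convexity from $f$ to $\hat f$ is known \cite{Baes}. The next proof establishes its spherical counterpart.

\begin{theorem}\label{th:symmetric}
Let $\K$ be the symmetric cone of a Euclidean Jordan algebra of rank $r\ge2$, endowed with the trace inner product. Then $\delta(\K)=\delta(\R^r_+)$. Consequently,
\[
c\,r^{1/5}\le\delta(\K)\le C\,r^{1/5}(\log r)^{4/5}.
\]
\end{theorem}

\begin{proof}
Let $F$ be a nonconstant even form, spherically convex on $\K$. Choose a unit vector $x\in\K$ with $F(x)\ne F(\mathbf 1/\sqrt r)$. A Jordan frame of $x$ spans an isometric copy of $\R^r$ that contains both points and meets $\K$ in the orthant. Restricting $F$ to this subspace, we get $\delta(\R^r_+)\le\delta(\K)$.

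Conversely, let $f$ be a nonconstant form of degree $2d$, spherically convex on $\R^r_+$. By Proposition~\ref{pr:average} we may take it to be symmetric. Then $\hat f$ is nonconstant, and it remains to check the condition of Proposition~\ref{pr:convex}(i). By continuity, it suffices to do so at unit vectors $x\in\inte(\K)$ with distinct eigenvalues.

Let $h\perp x$, so that $w\perp\lambda$, and put $g:=\grad f(\lambda)=Df(\lambda)-2d\,f(\lambda)\lambda$. By Euler's identity and \eqref{eq:hess},
\begin{align*}
\lng D^2\hat f(x)h,h\rng-\lng D\hat f(x),x\rng\|h\|^2
&=\big[\lng D^2f(\lambda)w,w\rng-\lng Df(\lambda),\lambda\rng\|w\|^2\big]\\
&\quad+\sum_{i<j}\frac{g_i-g_j}{\lambda_i-\lambda_j}\,\|h_{ij}\|^2.
\end{align*}
The bracket is nonnegative by Proposition~\ref{pr:convex}(i). Let $z$ be obtained from $\lambda$ by exchanging the coordinates $i$ and $j$. Since $f(z)=f(\lambda)$ and $g\perp\lambda$, Proposition~\ref{pr:convex}(ii) gives
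\[
0\ge\lng g,z\rng=\lng g,z-\lambda\rng=-(g_i-g_j)(\lambda_i-\lambda_j).
\]
So every term of the sum is nonnegative as well. Therefore $\hat f$ is spherically convex on $\K$, and $\delta(\K)\le\delta(\R^r_+)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:symmetric} applies to the real and complex positive semidefinite $r\times r$ matrices with the Frobenius norm. It also applies to a product of $m$ Lorentz cones with the canonical inner product, for which $r=2m$ and the trace inner product is twice the canonical one.
\end{remark}

\section{Final remarks}\label{sec:final}

Theorems~\ref{th:lower} and~\ref{th:upper} determine the growth exponent of $\delta(\R^n_+)$, but they do not decide whether the factor $(\log n)^{4/5}$ is necessary. In our construction it comes from the accuracy needed to control second derivatives. The lower bound uses only vectors with at most two distinct coordinates, and vectors with more distinct coordinates may give additional restrictions. It would also be interesting to know how large $\delta(\K)$ can be among all self-dual cones in $\R^n$.

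\end{document}
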